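# Mind the Edge: On Sharp Images, VAEs Do Not Perform Independent Mechanism Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth, near-deterministic decoders, the evidence lower bound (ELBO) of a variational autoencoder (VAE) favors Jacobians with orthogonal columns. This link to independent mechanism analysis (IMA) has been offered as an explanation of disentanglement on images. We show that it does not extend to images with sharp edges. For such data we determine the optimal ELBO over all encoders, decoders and priors to within 0.009 nats per factor. To the same accuracy, the cost of disentangling the true factors is given by a different contrast, related to minimal perimeter. We construct sprite data whose generator is an exact local isometry, up to scale, after any small blur, yet whose near-optimal VAEs are all entangled. The disadvantage of disentangled models can be arbitrarily large. Finally, on binary images no Gaussian encoder closes the gap to the log-likelihood near the optimum. The gap decays at best exponentially in the reconstruction error, and this rate is attained.

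## 1 Introduction

Reizinger et al. [1] proved that, as the decoder precision $\gamma^2$ grows, the gap between ELBO and log-likelihood tends to the IMA contrast of Gresele et al. [2]. Their theorem concerns a fixed smooth bijection of $\mathbb R^d$. They also apply it to moving sprites, whose blurred versions can be isometric to their parameters [3, 4], and leave a theory for images to future work.

One might expect the unequal dimensions of images and latents to be the only obstacle. There is a second one. Moving a sharp edge by $u$ changes the squared distance between images by order $|u|$, rather than $|u|^2$, so the generator has no Jacobian [3, 5]. Blurring restores a Jacobian, but we show that it gives the wrong prediction for the ELBO.

Our **contributions** are the following:

- we derive the contrast that replaces IMA on sharp images (§3.1);
- we prove nearly matching upper and lower bounds on the optimal ELBO and on the cost of disentanglement, without restricting the model (§3.2);
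- we bound the ELBO gap of Gaussian encoders from below, at the optimal rate (§3.3);
- we construct isometric sprites that ELBO maximization entangles (§4).

## 2 Background

**Variational autoencoders.** Factors $s$ with density $p$ on $\Omega=[0,1]^d$ generate an image $x(s):\mathbb R^2\to[0,1]$. Differences of images lie in $L^2$, with norm $\|\cdot\|$. A *model* consists of any standard Borel latent space, a prior $p_0$, an encoder $q(\cdot|s)$ and a decoder $f$, all merely measurable. The map $x$ will be injective, so the encoder may be written as a function of $s$. Up to a constant independent of the model, the negative expected ELBO is

$$L=\mathbb E\,\mathrm{KL}[q(\cdot|s)\,\|\,p_0]+\tfrac12R,\qquad R=\gamma^2\,\mathbb E\|x(s)-f(z)\|^2 .$$

The true posterior and the gap are

$$\Pi_s(dz)\propto e^{-\gamma^2\|x(s)-f(z)\|^2/2}p_0(dz),\qquad \mathrm{Gap}=\mathbb E\,\mathrm{KL}[q(\cdot|s)\,\|\,\Pi_s].$$

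A *standard VAE* has prior $\mathcal N(0,I_d)$ and a Gaussian encoder with diagonal covariance.

**IMA and moving edges.** A smooth generator whose Jacobian has Gram matrix $G$ has contrast $c_{\rm IMA}=\frac12\log(\prod_iG_{ii}/\det G)$ [2, 6]. For a moving binary shape, let $v_i$ be the normal velocity of a boundary point when $s_i$ changes. Let $\nu_s$ be the image of arc length under $v=(v_1,\dots,v_d)$. Donoho and Grimes [3] blur the shape, renormalize, and obtain the limiting Gram matrix $\int vv^\top d\nu_s$. The natural extension of [1] would therefore favor coordinates with $\int v_iv_j\,d\nu_s=0$ for $i\ne j$.

**Entanglement.** Let $\pi_z$ be the law of $s$ given $z$ under the encoder, and $\bar\pi_z$ the product of its marginals. We define

$$\mathrm{Ent}=\mathbb E\,\mathrm{TV}(\pi_z,\bar\pi_z).$$

Suppose the factors are independent and each is encoded separately, with independent noise, into its own group of latents. Then $\mathrm{Ent}=0$. Lower bounds for models with small $\mathrm{Ent}$ thus cover all such disentangled encoders, Gaussian or not.

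## 3 Theory

Write $D(s,s')=\|x(s)-x(s')\|^2$, and let $h$ denote differential entropy. Unless stated otherwise, constants depend only on the data.

**Assumption 1 (Sharp edges).**

1. The density $p$ is continuous and positive on $\Omega$, and $x$ is injective.
2. Uniformly in $s$, we have $D(s,s+u)=F_s(u)+o(|u|)$ as $u\to0$.
3. Each $F_s$ is a norm of the form $F_s(u)=\int|\langle v,u\rangle|\,\nu_s(dv)$, with $\nu_s$ finite and of bounded support. It is jointly continuous in $(s,u)$.

By compactness, there are $c_0,C_0>0$ such that on $\Omega$

$$c_0|s-s'|\le D(s,s')\le C_0|s-s'|.\tag{1}$$

All theorems are proved in Appx. B.

### 3.1 The edge contrast

**Definition 1.** Let $P_s(A)=\int|A^\top v|\,\nu_s(dv)$. For invertible $J$, and with $S$ ranging over positive diagonal matrices, set

$$m(s,J)=\min_S\frac{P_s(JS)}{d\,|\det JS|^{1/d}},\qquad m(s)=\min_Jm(s,J),\qquad c_{\rm edge}(s,J)=d\log\frac{m(s,J)}{m(s)}.$$

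The *edge contrast* of the true factors is $C_{\rm edge}=\mathbb E\,c_{\rm edge}(s,I)$.

For a translating planar shape $K$ and $|\det A|=1$, the number $P_s(A)$ is the perimeter of $A^{-1}K$. The contrast compares the least perimeter reachable by axis-aligned stretches with the least perimeter reachable by all linear maps, at fixed area. Replacing $P_s(A)$ by $(\int|A^\top v|^2d\nu_s)^{1/2}$ would give $c_{\rm IMA}$.

We measure losses against the baseline $B_\gamma$ and use one numerical constant:

$$B_\gamma=h(p)+d\,\mathbb E\log\frac{\gamma^2m(s)}{2e},\qquad \kappa=\tfrac32-\log(\pi\sqrt2)\approx0.0087 .$$

Call $g:\Omega\to\mathbb R^d$ a *regular mean* if it is bounded, satisfies $|g(s)-g(s')|\ge c_g|s-s'|$ for some $c_g>0$, and is $C^1$ with bounded derivative off a closed null set. Write $J(s)$ for the inverse of its Jacobian. Call a positive diagonal $S(s)$ a *regular scale* if $S$ and $S^{-1}$ are bounded, and continuous off a closed null set.

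**Theorem 1 (The near-deterministic limit on sharp images).** *Under Assumption 1, fix regular $g$ and $S$. Consider the standard VAE with encoder $\mathcal N(g(s),\gamma^{-4}S(s)^2)$ and its optimal decoder $f(z)=\mathbb E[x|z]$. Then $L-B_\gamma$ converges, and*

$$\min_S\lim_{\gamma\to\infty}(L-B_\gamma)=\mathrm{KL}[g_*p\,\|\,p_0]+\mathbb E\,c_{\rm edge}(s,J(s))+\kappa d.\tag{2}$$

*If $J$ is diagonal almost everywhere, then $\mathrm{Ent}\to0$.*

As in [1], the limit combines a data-fit term with a contrast. The encoder variance is now of order $\gamma^{-4}$ instead of $\gamma^{-2}$, and the preferred coordinates change. By Lemma 3, $c_{\rm edge}(s,I)=0$ exactly when the optimal $S$ satisfies

$$\int\frac{v_iv_j}{|Sv|}\,\nu_s(dv)=0\qquad(i\ne j).$$

Compared with IMA, this condition discounts edges that move quickly. For a translating sprite that is symmetric about a coordinate axis both conditions hold, so such data cannot distinguish them.

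### 3.2 The optimal ELBO and the cost of disentanglement

Theorem 1 treats particular encoders. Training could select others, depending arbitrarily on $\gamma$. The next result covers all of them.

**Theorem 2 (Bounds over all models).** *Under Assumption 1, the following hold as $\gamma\to\infty$, with $o(1)$ uniform over models.*

1. *Every model satisfies $L\ge B_\gamma-o(1)$.*
2. *There are standard VAEs with $L\le B_\gamma+\kappa d+o(1)$.*
3. *For fixed $t\in(0,1]$, every model with $\mathrm{Ent}\le t$ satisfies*
$$L\ge B_\gamma+C_{\rm edge}-C\sqrt t\,\log(2/t)-o(1).$$
4. *If the factors are independent, there are standard VAEs with $\mathrm{Ent}\to0$ and $L\le B_\gamma+C_{\rm edge}+\kappa d+o(1)$.*

Disentangling independent factors therefore costs $C_{\rm edge}$ nats, up to an error of $\kappa d$. If $C_{\rm edge}>\kappa d$, every sufficiently near-optimal VAE has $\mathrm{Ent}$ bounded away from zero. Extra latents, learned priors and richer encoders do not change this.

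The baseline cannot be raised. For $d=1$, and for the data of §4.1, encoders with logistic noise attain $B_\gamma+o(1)$.

### 3.3 The gap does not close

In the smooth setting the gap vanishes for IMA decoders [1], and it can be made to vanish with full encoder covariances [7]. Neither remedy works at a sharp edge.

**Theorem 3 (Gap versus reconstruction).** *Under Assumption 1, suppose the images are binary. Consider models with a decoder taking values in $[0,1]$, any prior, and a nondegenerate Gaussian encoder of any dimension and covariance. There are $c,C>0$ such that*

$$\mathrm{Gap}\ge c\,e^{-CR}\qquad\text{whenever }1+R\le c\gamma^2 .$$

*In particular, for fixed $a$, all such models with $L\le B_\gamma+a$ have gap bounded away from zero as $\gamma\to\infty$.*

*The exponential rate is optimal. For a single moving edge and all $\gamma,M\ge1$, some standard VAE has $M/12\le R\le M/12+1$ and $\mathrm{Gap}\le4e^{-M/8}$.*

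The range condition holds for sigmoid outputs, and clipping to $[0,1]$ never increases $L$. Some bound on $R$ is necessary, since a constant decoder can have zero gap.

The reason for the bound is that the true posteriors of two nearby binary images have a bounded likelihood ratio. Two distinct Gaussians never do.

## 4 Examples

### 4.1 Isometric sprites that VAEs entangle

**Setup.** Let $s$ be uniform on $[0,1]^2$ and let $n\ge2$. Draw $n+1$ axis-parallel unit squares in rows spaced four units apart. The first $n$ have horizontal position $(s_1+s_2)/\sqrt n$, and the last has position $s_1-s_2$.

**Proposition 1.** *These data satisfy Assumption 1 and have the following properties.*

1. *For every smooth kernel $k$ of integral one supported in the unit disc, the generator $s\mapsto k*x(s)$ has Gram matrix equal to a constant multiple of $I$. In particular $c_{\rm IMA}\equiv0$.*
2. *The edge contrast is $C_{\rm edge}=\log\frac{(1+\sqrt n)^2}{4\sqrt n}>2\kappa+0.01$.*
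3. *Among affine means, (2) is minimized exactly by the standardized versions of $(s_1+s_2,\,s_1-s_2)$, up to order and sign.*
4. *For $n\ge4$, every $\gamma$ and every model,*
$$L-B_\gamma+I(s_1;s_2\,|\,z)\ge\tfrac12\log n-\log8 .$$

**Results.** The factors are independent and non-Gaussian, and the blurred generator is a scaled local isometry. This is the most favorable case for IMA. Nevertheless, by Theorem 2, three squares suffice for a standard VAE to beat every disentangled model at large $\gamma$. The margin grows like $\frac12\log n$. By item 4, the conditional mutual information between the factors at the optimum grows at least as fast.

The same bounds hold for smooth images blurred at width $\omega$, provided $\gamma\to\infty$ and $\gamma^2\omega\to0$ (Appx. A.2). On these data, the IMA prediction cannot take hold before $\gamma^2$ is of order $1/\omega$.

### 4.2 A single sprite

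The effect also occurs when the factors are the horizontal and vertical position of one object. Take the parallelogram with sides $(\ell^2,1)$ and $(\ell,-\beta)$, where $\beta=(1-\ell^{-2}+\ell^{-4})^{-1/2}$. Its limiting Gram matrix $\int vv^\top d\nu$ is diagonal. Yet $C_{\rm edge}\to\log(3\sqrt3/4)\approx0.26$ as $\ell\to\infty$, well above $2\kappa$ (Appx. B.4).

## 5 Limitations

**The sharp-edge regime.** Our analysis requires edges narrower than the positional uncertainty $\gamma^{-2}$. It says nothing about $\gamma\to\infty$ at a fixed blur or pixel size. It contradicts neither the theorem nor the measurements of [1].

**The notion of entanglement.** The quantity $\mathrm{Ent}$ is measured at the scale of the posterior. An encoder with large $\mathrm{Ent}$ may still correlate well with the factors at coarse scales. We identify the optimal mean explicitly only among affine maps.

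**Constants and capacity.** The exact optimum of standard VAEs within the window of width $\kappa d$ remains open. The encoder in Theorem 2(2) is only piecewise smooth. The constants in Theorem 3 are not optimized, and we do not study training dynamics.

## 6 Discussion

**Extensions to related work.** Previous geometric analyses of VAEs [1, 7, 8, 9] and the extension of IMA to manifolds [6] assume differentiability. The closest result for sharp edges is by Wagner and Ballé [10]. They find the optimal entropy–distortion tradeoff for quantizing one jump with a uniform location. Theorem 2 treats stochastic encoders and several interacting factors, where the choice of coordinates first matters. Shekhovtsov et al. [11] characterize exponential-family VAEs with zero gap. Theorem 3 gives a quantitative bound that is uniform in the precision, the prior and the latent dimension.

**Sources of the techniques.** The rate–distortion view of the ELBO is standard [12]. The minimizer in Definition 1 is the position of Petty [13] and Lewis [14]. Combining it with the Brascamp–Lieb inequality is Ball's method [15], which we use in entropic form [16]. The extremal property of the logistic law in Lemma 4 is classical. The likelihood-ratio bound behind Theorem 3 is the argument for the exponential mechanism in differential privacy [17].

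**Conclusion.** On sharp images the ELBO still prefers some coordinates to others, but the edge contrast decides which. Its preference can differ from that of IMA by an unbounded amount. Orthogonality of the blurred generator is therefore not sufficient to explain disentanglement on images.

# Appendix

## A Complementary notes

### A.1 Elementary facts

Let $\varepsilon$ be a standard Gaussian vector with density $\varphi$, and let $\Phi$ be the standard normal distribution function.

**Continuity.** We have $P_s(A)=\sqrt{\pi/2}\,\mathbb EF_s(A\varepsilon)$. Hence $P_s(A)$ is jointly continuous and at least a positive multiple of the norm of $A$. The minima in Definition 1 are therefore attained, positive and continuous.

**Entropy.** Comparison with a density proportional to $e^{-a|y|}$ gives, for random vectors in $\mathbb R^d$,

$$h(Y)\le d\log(C_d\,\mathbb E|Y|).\tag{3}$$

**Products.** Marginalization contracts total variation. So for every product measure $\mu$,

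$$\mathrm{TV}(\pi,\bar\pi)\le(d+1)\,\mathrm{TV}(\pi,\mu).\tag{4}$$

**Reduction to posteriors.** For every model with finite loss,

$$\mathbb E\,\mathrm{KL}[q\|p_0]\ge I(s;z)=h(p)-\mathbb Eh(\pi_z),\qquad \frac R2\ge\frac{\gamma^2}4\,\mathbb E\iint D\,d\pi_z\,d\pi_z.\tag{5}$$

The second bound is an equality for $f=\mathbb E[x|z]$, since a variance is half the mean squared distance between independent copies. The first shows that $\pi_z$ almost surely has a density with finite entropy.

### A.2 Blurred edges

For the shapes of §4, convolution with $\omega^{-2}k(\cdot/\omega)$ changes each image by $O(\sqrt\omega)$ in norm. Let $R_\omega$ be the reconstruction term on the blurred data. For fixed $\delta\in(0,1)$ and every model,

$$(1-\delta)R-C\gamma^2\omega/\delta\le R_\omega\le(1+\delta)R+C\gamma^2\omega/\delta .$$

Apply Theorem 2 at precisions $(1\pm\delta)\gamma^2$, which shifts $B_\gamma$ by $d\log(1\pm\delta)$. Letting $\delta\to0$ gives the same bounds for the blurred data whenever $\gamma^2\omega\to0$.

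## B Main theoretical results

### B.1 Proof of Theorem 1

Put $\tau=\gamma^{-2}$ and $z=g(s)+\tau S(s)\varepsilon$. Constants in this proof may depend on $g$ and $S$.

**KL term.** The Gaussian entropy formula gives

$$\mathbb E\,\mathrm{KL}[q\|p_0]=d\log\gamma^2-\tfrac d2\log(2\pi e)-\mathbb E\log\det S-\mathbb E\log p_0(g(s))+o(1).$$

The density of $g_*p$ at $g(s)$ is $p(s)|\det J(s)|$. Hence

$$-\mathbb E\log p_0(g(s))=\mathrm{KL}[g_*p\|p_0]+h(p)-\mathbb E\log|\det J|.$$

**Reconstruction term.** Given $z$, draw $s'\sim\pi_z$ independently of $s$, and set $W=(s'-s)/\tau$. By (5), $R/2=\frac14\mathbb E[D(s,s+\tau W)/\tau]$. Given $(s,\varepsilon)$, the density of $W$ is proportional to

$$\mathbf 1_\Omega(s+\tau w)\,\frac{p(s+\tau w)}{\det S(s+\tau w)}\;\varphi\!\left(S(s+\tau w)^{-1}\Big[S(s)\varepsilon-\frac{g(s+\tau w)-g(s)}\tau\Big]\right).$$

For almost every $s$, this converges pointwise to a multiple of $\varphi(\varepsilon-(JS)^{-1}w)$. The bracket has norm at least $c_g|w|-C|\varepsilon|$, so dominated convergence applies. The conditional law of $W$ thus tends in total variation to $\mathcal N(JS\varepsilon,JS^2J^\top)$. If $J$ is diagonal, this limit is a product, and (4) gives $\mathrm{Ent}\to0$.

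The pairs $(s,z)$ and $(s',z)$ have the same law. Therefore $\tilde\varepsilon=S(s')^{-1}(z-g(s'))/\tau$ is standard Gaussian, and $|W|\le C(|\varepsilon|+|\tilde\varepsilon|)$. By (1), $D(s,s+\tau W)/\tau$ is bounded in $L^2$, hence uniformly integrable. With $\varepsilon'$ an independent copy of $\varepsilon$, Assumption 1 now yields

$$\frac R2\to\frac14\,\mathbb EF_s\big(JS(\varepsilon-\varepsilon')\big)=\frac{\mathbb EP_s(JS)}{2\sqrt\pi}.$$

**Optimizing the scale.** We have shown that

$$L-B_\gamma\to\mathrm{KL}[g_*p\|p_0]+\mathbb E\left[\frac{P_s(JS)}{2\sqrt\pi}-\log|\det JS|-\frac d2\log(2\pi e)-d\log\frac{m(s)}{2e}\right].$$

With $t=|\det JS|^{1/d}$ fixed, the least value of $P_s(JS)$ is $t\,d\,m(s,J)$. The best $t$ is $2\sqrt\pi/m(s,J)$. The bracket then equals $c_{\rm edge}(s,J)+\kappa d$.

It remains to check that the minimizing $S$ is regular. Write $S=\mathrm{diag}(e^{t_i})$ and $y=J^\top v$. The function $(\sum_ie^{2t_i}y_i^2)^{1/2}$ has positive second derivative in a direction $a$, unless all $a_iy_i$ vanish. The support of $\nu_s$ spans $\mathbb R^d$, so the bracket is strictly convex in $(t_i)$. It is also coercive. Its minimizer is thus unique and continuous in $(s,J)$. Since $J$ stays in a compact set of invertible matrices, $S$ is regular. ∎

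### B.2 Proof of Theorem 2

We first bound the contribution of a single posterior. For a density $\pi$ on $\Omega$ with finite entropy, let

$$\mathcal K(\pi)=\frac{\gamma^2}4\iint D\,d\pi\,d\pi-h(\pi)-d\log\gamma^2 .$$

**Lemma 1 (Localization).** *There are $C,r_0$ such that for each fixed $r\ge r_0$, uniformly in $\pi$,*

$$\mathcal K(\pi)\ge d\int\log\frac{m(s)}{2e}\,d\pi-C\frac{\log r}r-o(1),$$

$$\mathcal K(\pi)\ge d\int\log\frac{m(s,I)}{2e}\,d\pi-C\frac{\log r}r-Cr\,\mathrm{TV}(\pi,\bar\pi)-o(1).$$

*Proof.* Let $E=\gamma^2\iint D\,d\pi\,d\pi$. Choose $s_0$ with $\gamma^2\int D(s,s_0)\,d\pi\le E$, and put $U=\gamma^2(s-s_0)$ for $s\sim\pi$. Then $\mathcal K=E/4-h(U)$ and $\mathbb E|U|\le E/c_0$.

By (3), $\mathcal K\ge E/4-d\log(CE)$. Both claims follow if $E$ exceeds a large constant. We may therefore assume $\mathbb E|U|\le C$.

Let $Q=[-r,r]^d$ and $\eta=\Pr(U\notin Q)\le C/r\le\frac12$. Let $U_Q$ be $U$ conditioned on $Q$. Conditioned on the complement, $U$ has mean norm at most $C/\eta$. With $H$ the binary entropy, (3) gives

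$$h(U)\le H(\eta)+(1-\eta)h(U_Q)+\eta d\log\frac C\eta\le(1-\eta)h(U_Q)+C\frac{\log r}r .$$

Let $U_Q'$ be an independent copy of $U_Q$. Assumption 1 gives $E\ge(1-\eta)^2\,\mathbb EF_{s_0}(U_Q-U_Q')-o(1)$. Therefore

$$\mathcal K\ge(1-\eta)\left[\frac{1-\eta}4\,\mathbb EF_{s_0}(U_Q-U_Q')-h(U_Q)\right]-C\frac{\log r}r-o(1).\tag{6}$$

By Lemma 4, the bracket is at least $d\log\frac{(1-\eta)m(s_0)}{2e}$. Uniform continuity gives $\int\log m\,d\pi=\log m(s_0)+O(\eta)+o(1)$. This proves the first claim.

For the second, let $V$ have the product of the marginals of $U_Q$, so that $h(V)\ge h(U_Q)$. Conditioning $\pi$ and $\bar\pi$ on the box $s_0+\gamma^{-2}Q$ multiplies their distance by at most four, and leaves $\bar\pi$ a product. By (4), the laws of $U_Q$ and $V$ are within $4(d+1)\mathrm{TV}(\pi,\bar\pi)$.

Also $F_{s_0}\le Cr$ on $Q-Q$. We may thus replace $U_Q$ by $V$ in (6), at a cost of $Cr\,\mathrm{TV}(\pi,\bar\pi)$. The product case of Lemma 4 finishes the proof in the same way. ∎

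**Items 1 and 3.** By (5), $L\ge h(p)+d\log\gamma^2+\mathbb E\,\mathcal K(\pi_z)$. Average Lemma 1 over $z$, using $\mathbb E\pi_z=p$. Item 1 follows because $r$ is arbitrary. Item 3 follows with $r=r_0/\sqrt t$.

**Item 2.** Fix $\delta\in(0,1)$. Partition $\Omega$ into finitely many cubes $\Omega_a$, with matrices $A_a$ such that $c_{\rm edge}(s,A_a)\le\delta$ on $\Omega_a$. Intersect each $\Omega_a$ with the lattice tiling by translates of $\rho A_a[0,1)^d$. Enumerate all nonempty pieces as $E_j$, with tiles $T_j\supset E_j$ and points $s_j\in E_j$. The Riemann sum $Z=\sum_jp(s_j)|T_j|$ tends to $1$ as $\rho\to0$.

Cut the unit cube into parallel slabs of volumes $p(s_j)|T_j|/Z$. Shrink each about its center by the factor $1-\delta$. Map $T_j$ onto the $j$th shrunken slab by an affine map whose linear part is a positive diagonal matrix times $A_a^{-1}$. Then apply $\Phi^{-1}$ to each coordinate. This defines $g$ on $E_j$.

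The finitely many pieces have bounded images at positive distance from each other, so $g$ is regular. Its $J$ is $A_a$ times a positive diagonal matrix, so $c_{\rm edge}(s,J)\le\delta$. Moreover,

$$\frac{d(g_*p)}{dp_0}(g(s))=\frac{Z\,p(s)}{(1-\delta)^d\,p(s_j)}\qquad\text{for almost every }s\in E_j.$$

For small $\rho$ we get $\mathrm{KL}[g_*p\|p_0]\le\delta-d\log(1-\delta)$. Apply Theorem 1, and let $\delta\to0$ sufficiently slowly with $\gamma$.

**Item 4.** Let $\Phi_i$ be the distribution function of $s_i$, and take $g_i=\Phi^{-1}\big(\delta/2+(1-\delta)\Phi_i(s_i)\big)$. Then $J$ is diagonal and $\mathrm{KL}[g_*p\|p_0]=-d\log(1-\delta)$. Conclude as in item 2. ∎

**Sharpness of the baseline.** The limit computation in B.1 also applies when $\varepsilon$ has independent standard logistic coordinates, since their density is continuous and decays exponentially. Each coordinate has entropy $2$ and $\mathbb E|\varepsilon_i-\varepsilon_i'|=2$.

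Suppose $F_s(Au)=m(s)\sum_i|u_i|$ for a fixed $A$ with $|\det A|=1$. This holds for $d=1$ and in §4.1. Use the construction of item 2 with $A_a=A$, and choose $JS=2A/m(s)$. The limit of $L-B_\gamma$ is then $\mathrm{KL}[g_*p\|p_0]$, which is arbitrarily small.

### B.3 Proof of Theorem 3

Let $R(s)$ and $\mathrm{Gap}(s)$ denote the reconstruction term and the gap at one image.

**Lemma 2 (Two images).** *There is a universal $K$ such that, if $\Delta=\gamma^2D(s,s')\ge50$ and $R(s),R(s')\le\Delta/32$, then*

$$\mathrm{Gap}(s)+\mathrm{Gap}(s')\ge e^{-K\Delta}.$$

*Proof.* Write $x,q,\Pi$ for the objects at $s$, and use primes for those at $s'$. The set $N=\{x\ne x'\}$ has area $\Delta/\gamma^2$, and on it $|x'-f|=1-|x-f|$. Hence

$$T(z):=\frac{\gamma^2}2\big(\|x'-f(z)\|^2-\|x-f(z)\|^2\big)=\frac\Delta2-\gamma^2\int_N|x-f(z)|\in\Big[-\frac\Delta2,\frac\Delta2\Big].$$

It follows that $d\Pi/d\Pi'=e^{T-b}$ for a constant $|b|\le\Delta/2$. Let $\delta$ be the larger of $\mathrm{TV}(q,\Pi)$ and $\mathrm{TV}(q',\Pi')$. For every event $\mathcal E$,

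$$q(\mathcal E)-e^\Delta q'(\mathcal E)\le2e^\Delta\delta,\tag{7}$$

and the same holds with $q$ and $q'$ exchanged.

By symmetry, assume $b\le0$. The event $\mathcal A=\{T\ge\Delta/4\}$ then has $\Pi'(\mathcal A)\le e^{-\Delta/4}$. By Cauchy–Schwarz, $\mathcal A$ contains $\{\gamma^2\|x-f\|^2\le\Delta/16\}$. Markov's inequality gives $q(\mathcal A)\ge\frac12$.

If $\delta\le e^{-\Delta/4}$, then $q'(\mathcal A)\le2e^{-\Delta/4}$, and so

$$\mathrm{KL}[q\|q']\ge q(\mathcal A)\log\frac1{q'(\mathcal A)}-\log2\ge\frac\Delta8-\frac32\log2\ge\frac\Delta{10}.$$

Lemma 5 and (7) then give $2e^\Delta\delta\ge e^{-K'\Delta}$. In either case $\delta\ge e^{-K''\Delta}$ for a universal $K''$. Pinsker's inequality completes the proof. ∎

**The lower bound.** Set $\alpha=2^d/\min p$ and $M=50+192\alpha R$. Draw $s$ uniformly from $[0,\frac12]^d$, and put $s'=s+Me_1/(c_0\gamma^2)$. For small enough $c$, the hypothesis $1+R\le c\gamma^2$ ensures $s'\in\Omega$. By (1), $M\le\Delta\le C_0M/c_0$.

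Both $s$ and $s'$ have densities at most $\alpha p$. By Markov's inequality, each of the events

$$R(s)+R(s')\le6\alpha R,\qquad \mathrm{Gap}(s)+\mathrm{Gap}(s')\le6\alpha\,\mathrm{Gap}$$

has probability at least $\frac23$. Choose a pair satisfying both. Since $6\alpha R\le\Delta/32$, Lemma 2 gives $6\alpha\,\mathrm{Gap}\ge e^{-KC_0M/c_0}$, as required.

**Near-optimal models.** Apply Theorem 2(1) to the same model at precision $\gamma^2/2$. This gives $L-R/4\ge B_\gamma-d\log2-o(1)$. Thus $L\le B_\gamma+a$ forces $R\le4(a+d\log2)+o(1)$.

**Optimality.** Let $x(s)$ be the indicator of $(-\infty,s]\times[0,1]$, and put $w=M/\gamma^2$. On this strip, let $f(z)$ at horizontal position $y$ equal $\frac12-(y-z)/w$, clipped to $[0,1]$. Let it vanish elsewhere. With $u=s-z$, integration gives

$$\|x(s)-f(z)\|^2=\frac w{12}+\chi(u),\qquad \chi(u)=\begin{cases}u^2/w,&|u|\le w/2,\\ |u|-w/4,&|u|>w/2.\end{cases}$$

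Take the Gaussian encoder $q\propto\varphi(z)e^{-\lambda u^2/2}$, with $\lambda=\gamma^2/w$. Then

$$\lambda\,\mathbb E_qu^2=\frac\lambda{1+\lambda}+\frac{\lambda s^2}{(1+\lambda)^2}\le1.$$

Since $0\le\chi\le u^2/w$, we obtain $M/12\le R\le M/12+1$.

Next, $d\Pi_s/dq\propto e^\psi$, where $\psi=\frac{\gamma^2}2(u^2/w-\chi)$ is nonnegative and vanishes for $|u|\le w/2$. Therefore

$$\mathrm{Gap}(s)\le\log\mathbb E_qe^\psi\le\frac{\int_{|u|>w/2}\varphi(z)e^{-\gamma^2\chi/2}dz}{\int\varphi(z)e^{-\lambda u^2/2}dz}\le\frac{4(2\pi)^{-1/2}\gamma^{-2}e^{-M/8}}{(1+\lambda)^{-1/2}e^{-1/2}}\le4e^{-M/8},$$

where the last step uses $1+\lambda\le2\gamma^4$. ∎

### B.4 Proof of Proposition 1

Put $e_\pm=(1,\pm1)$ and $u_\pm=\langle e_\pm,u\rangle$. Then

$$D(s,s+u)=2n\min(|u_+|/\sqrt n,1)+2\min(|u_-|,1).$$

Assumption 1 follows, with $F(u)=2\sqrt n\,|u_+|+2|u_-|$.

**Item 1.** The blurred squares have disjoint supports. Let $a_k>0$ be the squared norm of the horizontal derivative of one of them. The Gram matrix is $a_k(n\cdot n^{-1}e_+e_+^\top+e_-e_-^\top)=2a_kI$.

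**Item 2.** We have $P(A)=2\sqrt n\,|A^\top e_+|+2|A^\top e_-|$. If $|\det A|=1$, then $|A^\top e_+||A^\top e_-|\ge2$. So $P(A)\ge4\sqrt2\,n^{1/4}$, with equality exactly when

$$A^\top e_+\perp A^\top e_-\quad\text{and}\quad\sqrt n\,|A^\top e_+|=|A^\top e_-|.\tag{8}$$

Thus $m=2\sqrt2\,n^{1/4}$. For $A=\mathrm{diag}(t,1/t)$ we get $P(A)=2(1+\sqrt n)\sqrt{t^2+t^{-2}}$, so $m(s,I)=\sqrt2(1+\sqrt n)$. The formula for $C_{\rm edge}$ follows. It increases with $n$ and exceeds $0.0298$ at $n=2$, while $2\kappa<0.0174$.

**Item 3.** Among affine $g$, the KL term in (2) is minimized exactly by the whitening maps. For these, $J$ is a multiple of an orthogonal matrix. The contrast vanishes exactly when some $A=JS$ satisfies (8). That condition says that $JS^2J^\top$ has eigenvectors $e_\pm$, with eigenvalues in the ratio $1:n$. It can be met exactly when the columns of $J$ are parallel to $e_+$ and $e_-$. These maps minimize both terms, so they are the only minimizers.

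**Item 4.** Assume $L<\infty$. For $n\ge4$ we have $D\ge2\sqrt n\,|u_+|$ throughout $\Omega$. Write $h_+=h(s_1+s_2|z)$ and $\mathcal I=I(s_1;s_2|z)$. Then

$$h(s|z)=h(s_1|s_2,z)+h(s_2|s_1,z)+\mathcal I\le2h_++\mathcal I.$$

By (5), inequality (9) below and Jensen's inequality,

$$L\ge h(p)-\mathcal I-2h_++\gamma^2\sqrt n\,e^{h_+-2}\ge h(p)-\mathcal I+2\log\frac{\gamma^2\sqrt n}{2e}.$$

Subtract $B_\gamma$ and use $m^2=8\sqrt n$. ∎

**The parallelogram.** Call its sides $a$ and $b$. Here $v$ is the unit normal, and $F(u)=2|\det(a,u)|+2|\det(b,u)|$. The choice of $\beta$ gives

$$\int v_1v_2\,d\nu=-2\left(\frac{a_1a_2}{|a|}+\frac{b_1b_2}{|b|}\right)=0.$$

The square has the least perimeter among parallelograms of given area. Hence

$$C_{\rm edge}=\min_{S}\log\frac{(|Sa|+|Sb|)^2}{4|\det(Sa,Sb)|},$$

with $S$ positive and diagonal. This expression is continuous in $(a,b)$ and invariant under rescaling the axes. After dividing first coordinates by $\ell^2$, the sides tend to $(1,1)$ and $(0,-1)$. The limit is $\min_{t>0}\log\frac{(1+\sqrt{1+t^2})^2}{4t}$. It is attained at $t=\sqrt3$ and equals $\log(3\sqrt3/4)$.

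## C Auxiliary results

### C.1 Lewis position and entropy

We fix $s$ and omit it where possible. For $|\det A|=1$, weight $\nu$ by $d\,|A^\top v|/P(A)$, and let $\lambda_A$ be the image of this measure under $v\mapsto A^\top v/|A^\top v|$. Then $\lambda_A$ has mass $d$, and

$$F(Au)=\frac{P(A)}d\int|\langle\theta,u\rangle|\,\lambda_A(d\theta).$$

**Lemma 3 (Petty, Lewis).** *The matrix $A$ minimizes $P$ subject to $|\det A|=1$ if and only if $\int\theta\theta^\top d\lambda_A=I$. If $A$ minimizes $P$ among positive diagonal matrices of determinant one, this integral has unit diagonal.*

*Proof.* For symmetric traceless $X$, the derivative of $P(Ae^{tX})$ at zero is $\frac{P(A)}d\int\theta^\top X\theta\,d\lambda_A$. It vanishes at a minimizer, for all such $X$ or all diagonal ones, respectively. Since $\int\theta\theta^\top d\lambda_A$ has trace $d$, both necessary conditions follow.

Conversely, suppose the integral is $I$. For positive definite $X$ with determinant one,

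$$P(AX)=\frac{P(A)}d\int|X\theta|\,d\lambda_A\ge\frac{P(A)}d\,\mathrm{tr}X\ge P(A).$$

Orthogonal right factors do not change $P$, so polar decomposition finishes the proof. ∎

We use the entropic Brascamp–Lieb inequality [16]. Let unit vectors $\theta_j$ and weights $c_j>0$ satisfy $\sum_jc_j\theta_j\theta_j^\top=I$. Then $h(V)\le\sum_jc_jh(\langle\theta_j,V\rangle)$ for every $V$ with finite entropy and second moment.

**Lemma 4 (Distortion versus entropy).** *Let $U,U'$ be independent copies of a bounded random vector with finite entropy. For every $a>0$,*

$$a\,\mathbb EF(U-U')-h(U)\ge d\log\frac{2a\,m(s)}e.$$

*If $U$ has independent coordinates, $m(s)$ may be replaced by $m(s,I)$.*

*Proof.* Let $Y$ be a bounded real variable with a density and distribution function $\Psi$. Put $\Gamma(Y)=\mathbb E|Y-Y'|=2\int\Psi(1-\Psi)$. Then $2\Psi(1-\Psi)/\Gamma(Y)$ is a probability density, and $\Psi(Y)$ is uniform. Gibbs' inequality gives $h(Y)\le\log(\Gamma(Y)/2)+2$, that is,

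$$\Gamma(Y)\ge2e^{h(Y)-2}.\tag{9}$$

Let $A$ minimize $P$ subject to $|\det A|=1$, and put $V=A^{-1}U$. Then

$$\mathbb EF(U-U')=m(s)\int\Gamma(\langle\theta,V\rangle)\,d\lambda_A.$$

By Carathéodory's theorem, we may replace $\lambda_A$ by a finite sum $\sum_jc_j\delta_{\theta_j}$ with the same integrals of $\theta\theta^\top$ and $\Gamma(\langle\theta,V\rangle)$. Lemma 3, (9), Jensen's inequality and Brascamp–Lieb give

$$\mathbb EF(U-U')\ge2e^{-2}m(s)\sum_jc_je^{h(\langle\theta_j,V\rangle)}\ge2e^{-2}m(s)\,d\,e^{h(U)/d}.$$

The first claim follows from $be^t-t\ge1+\log b$.

If $U$ has independent coordinates, take the diagonal minimizer $A$. The coordinates of $V-V'$ are independent and symmetric. Hence $\Gamma(\langle\theta,V\rangle)$ is unchanged by sign changes of the coordinates of $\theta$. Average $\lambda_A$ over these sign changes. By Lemma 3, the averaged measure integrates $\theta\theta^\top$ to $I$. The same argument now applies with $m(s,I)$. ∎

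### C.2 Gaussian likelihood ratios

**Lemma 5.** *There is a universal $K'$ with the following property. Let $q,q'$ be nondegenerate Gaussians with $\mathrm{KL}[q\|q']\ge\Delta/10$, where $\Delta\ge50$. After possibly exchanging them, some event satisfies $q(\mathcal E)-e^\Delta q'(\mathcal E)\ge e^{-K'\Delta}$.*

*Proof.* An affine change of variables makes both measures products. Split the coordinates according to which measure has the larger variance. One group carries divergence at least $\Delta/20$, and we use events depending only on that group.

In one dimension, the divergence $\mathrm{KL}[\text{wider}\,\|\,\text{narrower}]$ is at least its reverse, by the Gaussian formula and $\sinh t\ge t$ for $t\ge0$. After a possible exchange, we may thus assume

$$q=\mathcal N(0,I),\qquad q'=\mathcal N(\mu,\mathrm{diag}\,\sigma_i^2),\qquad\sigma_i\le1,\qquad k:=\mathrm{KL}[q\|q']\ge\Delta/20.$$

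Under $q$, the log-likelihood ratio is

$$\Lambda=\log\frac{dq}{dq'}=k+\sum_i\big[b_i(\varepsilon_i^2-1)+c_i\varepsilon_i\big],\qquad b_i=\frac{\sigma_i^{-2}-1}2\ge0,\quad c_i=-\frac{\mu_i}{\sigma_i^2}.$$

Its variance is $\mathcal V=\sum_i(2b_i^2+c_i^2)$, and

$$k=\sum_i\Big[b_i-\tfrac12\log(1+2b_i)+\frac{\mu_i^2}{2\sigma_i^2}\Big]\le\frac{\mathcal V}2.$$

So $\mathcal V\ge\Delta/10$. The fourth cumulant is $48\sum_i(b_i^4+b_i^2c_i^2)\le12\mathcal V^2$.

Consequently $Y=(\Lambda-k)/\sqrt{\mathcal V}$ has mean zero, variance one and $\mathbb EY^4\le15$. Hölder's inequality gives $\mathbb EY_+=\mathbb EY_-\ge\frac18$. Cauchy–Schwarz then gives

$$q(Y\le0)\ge\tfrac1{64},\qquad q(Y>\tfrac1{16})\ge\tfrac1{256}.$$

Ehrhard's inequality [18] states that $\Phi^{-1}$ of the standard Gaussian measure is concave under Minkowski combinations of convex sets. Since $Y$ is a convex function of $\varepsilon$, the function $\zeta(r)=\Phi^{-1}(q(Y\le r))$ is concave on $[0,\infty)$. We have $\zeta(0)\ge-3$ and $\zeta(\frac1{16})\le3$. Hence $\zeta(r)\le3+96r$ for $r\ge\frac1{16}$.

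Let $\mathcal E=\{\Lambda>\Delta+1\}$. It contains $\{Y>4\sqrt\Delta\}$, so

$$q(\mathcal E)\ge1-\Phi(3+384\sqrt\Delta)\ge2e^{-K'\Delta}$$

for a universal $K'$. Finally, $e^\Delta q'(\mathcal E)\le q(\mathcal E)/e$, which proves the claim. ∎
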